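# XOR Queries on Four Items Reach the Joint Entropy of Two Fair Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ items carries two correlated binary labels, and a query returns the XOR of at most $\Delta$ labels of one kind. Pang, Mahdavifar and Pradhan recover both labelings with $n(H(X,Y)+2\epsilon)$ queries of size $O(\log\frac1\epsilon)$, sent in two stages. When each label on its own is a fair bit, we find the exact optimum: for every $\Delta\ge2$, it is $\max\{H(X,Y),4/\Delta\}$ queries per item, and one stage attains it. Hence four items per query leave no gap at any correlation, and three leave none exactly when $H(X,Y)\ge 4/3$. For any number of labels with a strictly positive joint law, we show that the optimal one-stage gap is $\Theta(\theta^{2\Delta})$, where $\theta$ is the largest bias of a single label.

## I. Introduction

### A. Crowdsourcing: Correlated Labels

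A taskmaster often needs one collection classified in several ways, and the classifications are usually dependent. By the Slepian–Wolf theorem [2], each can be queried separately at a total cost equal to the joint entropy. That theorem places no limit on the size of a query, whereas a human worker can inspect only a few items at once.

For one biased label and non-adaptive XOR queries, this limit has a known price. Coming within $\epsilon$ of the entropy requires queries of size $\Theta(\log\frac1\epsilon)$ [3], [4]. Pang, Mahdavifar and Pradhan [1, Proposition 3] obtain size $O(\log\frac1\epsilon)$ for two labels $X,Y$, by learning $X$ first and then learning $Y$ given $X$. We ask how far their result can be improved.

### B. Our Contributions

For two fair labels, we determine the optimal number of queries per item for every query size and every correlation. The size $\log\frac1\epsilon$ is necessary for schemes that learn $X$ first, but the optimal scheme has $\epsilon=0$ and $\Delta\le4$. It needs no second stage, and the constant four cannot be lowered. In coding terms, the capacity of every binary symmetric channel (BSC) is achieved by the direct sum of two codes with parity checks of weight at most four.

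We then treat any number of labels with a strictly positive joint law. One stage of bounded-size XOR queries reaches the joint entropy if and only if every label is fair. Otherwise we determine the gap up to a constant factor. Workers are noiseless throughout, and we make no claim about decoding complexity.

## II. Preliminaries

### A. Querying Schemes and Linear Codes

Let $\mathbf X,\mathbf Y\in\mathbb F_2^n$ be the label vectors, with i.i.d. pairs $(X_i,Y_i)$. The answers are $A\mathbf X$ and $B\mathbf Y$, where each row of $A$ and $B$ has weight at most $\Delta$. A scheme is

- *one-stage* if $A$ and $B$ are fixed in advance;
- *two-stage* if $B$ may depend on $A\mathbf X$;
- *successive* if it is two-stage and $\mathbf X$ is recoverable from $A\mathbf X$ alone, as in [1].

*Perfect recovery* means that the probability of any wrong label tends to $0$ as $n\to\infty$. We write $m$ for the largest number of queries the scheme can send, $H_b$ for the binary entropy in bits, and $|u|$ for Hamming weight.

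### B. LDPC and Cycle Codes

The kernels of $A$ and $B$ are low-density parity-check (LDPC) codes. Such codes stay away from the capacity of the BSC, because each syndrome bit is biased [3], [4]. Our schemes start from *cycle codes*, in which every item lies in two checks. Their BSC threshold was studied by Decreusefond and Zémor [5]. Their rate $1-2/\Delta$ is also the limiting optimal rate for sequential erasure recovery [6], and Lemma 5 below is an elementary bound of the same kind.

### C. Prior Work

The XOR query model is that of Mazumdar and Pal [7]. LDPC matrices for correlated sources are studied in [8]. Murayama [9] analyzed joint decoding of two sparse syndromes by the replica method. He obtained the Slepian–Wolf region in the limit of infinite degrees, and numerical results at finite degree.

Codes with hidden variables can achieve capacity at bounded degree. This was proved by Hsu and Anastasopoulos [10] and by Wainwright and Martinian [11], and recently by Kasai [12] for MacKay–Neal codes. Our schemes escape Gallager's bound for the same reason, with the fair labels acting as hidden variables. Those works concern single codes. Here two encoders must each be sparse, and we find the optimum at every degree. We know of no earlier result that does so.

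The proofs use Gallager's ensemble enumeration [3] and the hypercontractive inequality of Bonami and Gross, including Gross's version with a defect term [13]. Its entropy formulation goes back to Ahlswede and Gács [14].

## III. Main Results

Propositions 1 and 2 and Theorem 4 are proved in Section IV.

### A. Two Fair Labels

**Problem Formulation:** Let $X_i\sim\mathrm{Ber}(1/2)$ and $Y_i=X_i+Z_i$, where $Z_i\sim\mathrm{Ber}(q)$ is independent of $X_i$ and $0<q<1/2$. Then $H(X,Y)=1+H_b(q)$. Up to renaming the values of $Y$, this covers all pairs of fair labels that are neither independent nor determined by each other.

**Proposition 1.** *Fix $\Delta\ge2$. Every two-stage scheme with perfect recovery satisfies*
$$m\ge n\max\{1+H_b(q),\,4/\Delta\}-o(n).\tag{1}$$
*If the scheme is successive, then also*
$$m\ge n\Bigl[1+\frac{H_b(q)}{H_b\bigl(\frac12(1-(1-2q)^\Delta)\bigr)}\Bigr]-o(n).\tag{2}$$

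Bound (2) is Gallager's argument. It shows that successive schemes need $\Delta=\Omega(\log\frac1\epsilon)$. Our main result is that joint decoding meets (1).

**Proposition 2.** *For $\Delta\in\{3,4\}$, there is a one-stage scheme with perfect recovery and*
$$m\le n\max\{1+H_b(q),\,4/\Delta\}+O(\sqrt n\log n).$$

**Theorem 3.** *For every $\Delta\ge2$ and $0<q<1/2$, the least asymptotic number of queries per item, over one-stage or two-stage schemes with perfect recovery, is*
$$\max\{H(X,Y),\,4/\Delta\}.$$

*Proof.* The lower bound is (1). For $\Delta=2$, ask for each label separately. For $\Delta=3,4$, apply Proposition 2. For $\Delta>4$, use queries of size four. ∎

**Remark 1.** The smallest query size that attains the joint entropy is three if $H_b(q)\ge1/3$, and four otherwise. The transition is at $q\approx0.0615$.

**Remark 2.** For $\Delta=4$, the proof of Proposition 2 shows that $\ker A\cap\ker B=\{0\}$, and that $\ker A\oplus\ker B$ has vanishing block error probability on BSC$(q)$ at rate $1-H_b(q)-o(1)$.

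### B. Any Number of Labels

Now give each item $k$ binary labels $W=(W_1,\dots,W_k)$, and assume that all $2^k$ patterns have positive probability. Each query concerns one kind of label. Let $R^*(\Delta)$ be the infimum of $\limsup m/n$ over one-stage schemes with perfect recovery, and put
$$\theta=\max_j\,|1-2\Pr(W_j=1)|.$$

**Theorem 4.** *There are constants $c,C,\Delta_0>0$, depending only on the law of $W$, such that*
$$c\,\theta^{2\Delta}\le R^*(\Delta)-H(W)\le C\,\theta^{2\Delta}\qquad\text{for all }\Delta\ge\Delta_0.$$
*In particular, $R^*(\Delta)=H(W)$ for some finite $\Delta$ if and only if all $k$ labels are fair.*

Thus the exponent depends only on the marginal biases, however strongly the labels are correlated.

## IV. Proofs

### A. Proof of Proposition 1

**Lemma 5.** *Fix $\Delta\ge2$. If a sequence of $m\times n$ binary matrices has row weights at most $\Delta$ and kernels whose minimum distance tends to infinity, then $m\ge2n/\Delta-o(n)$.*

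*Proof.* We may assume $m\le n$. Fix an integer $K$ and delete all columns of weight greater than $K$. This leaves $n_0\ge n-\Delta n/K$ columns and does not decrease the distance.

In one *round*, delete all columns of weight one, together with the rows containing their ones. Suppose the distance before a round is at least three. Then no column is zero, and no two deleted columns share a row, so equally many rows and columns are deleted. A kernel vector of weight $w$ after the round extends to one of weight at most $(K+1)w$ before it, by choosing each deleted coordinate to satisfy its own row. Hence, for large $n$, the distance is at least three throughout $K$ rounds.

One of these rounds deletes at most $n/K$ columns. Suppose $t$ rows were deleted in earlier rounds. Counting ones just before this round gives
$$\Delta(m-t)\ge2(n_0-t-n/K).$$
Since $\Delta\ge2$, we get $\Delta m\ge2n-2(\Delta+1)n/K$. Let $K\to\infty$. ∎

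Suppose a decoder finds $\mathbf Z$ from $M\mathbf Z$ with error probability $P_e$, and let $0\ne u\in\ker M$. If $z$ is decoded correctly, then $z+u$ is not. Therefore
$$P_e\ge\Bigl(\frac q{1-q}\Bigr)^{|u|}(1-P_e),$$
so $P_e\to0$ forces the distance of $\ker M$ to tend to infinity.

Each of $\mathbf X$ and $\mathbf Y$ is independent of $\mathbf Z$. Fix a value of $\mathbf Y$ whose conditional error probability is at most the average. Then $A\mathbf Z$ determines all answers, so Lemma 5 shows that $A$ has at least $2n/\Delta-o(n)$ rows. Next fix such a value of $\mathbf X$ instead. Then $B$ is fixed and $B\mathbf Z$ determines all answers, so the same bound holds for this $B$. Fano's inequality gives $m\ge nH(X,Y)-o(n)$, which completes (1).

In a successive scheme, $A$ has at least $n-o(n)$ rows. Given $\mathbf X$, each second-stage answer has entropy at most $H_b(\frac12(1-(1-2q)^\Delta))$. Together these answers have conditional entropy at least $nH_b(q)-o(n)$. This proves (2). ∎

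### B. Proof of Proposition 2

In this subsection and the next, $H(\cdot)$ is in nats and $h(\omega)=H_b(\omega)\ln2$. We always write $a=1-2\omega$, and we define
$$\Lambda(a,y)=\tfrac{1+a}2\ln(1+y)+\tfrac{1-a}2\ln(1-y).$$
Note that $\Lambda(a,a)=\ln2-h(\omega)$. We may assume that $\Delta$ divides $n$, since leftover items can be queried singly.

The *cycle queries* are formed by placing two copies of each item uniformly at random into $2n/\Delta$ queries with $\Delta$ slots each. A *random query of size $d$* uses $d$ independent uniform items. Repeated items cancel modulo two. A vector *passes* a query if its answer is zero. A vector of weight $\omega n$ passes a random query of size $d$ with probability $(1+a^d)/2$.

Put $g_\Delta(x)=\frac12[(1+x)^\Delta+(1-x)^\Delta]$ and
$$E_\Delta(\omega)=2h(\omega)+\sup_{x>0}\Bigl[2\omega\ln x-\tfrac2\Delta\ln g_\Delta(x)\Bigr].\tag{3}$$

**Lemma 6.** *Let $0\le\omega<1$. A fixed vector of weight $\omega n$ passes all cycle queries with probability at most $(2n+1)e^{-nE_\Delta(\omega)}$. The expected number of passing vectors of this weight is at most $3e^{n[h(\omega)-E_\Delta(\omega)]}$. Moreover,*
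$$E_\Delta(\omega)\ge\tfrac2\Delta\ln\tfrac2{1+y^\Delta}-2[\Lambda(a,a)-\Lambda(a,y)]\qquad(|y|<1),\tag{4}$$
$$h(\omega)-E_\Delta(\omega)\le\omega\ln(\Delta-1)-\omega^2/4\qquad(\Delta=3,4),\tag{5}$$
$$h(\omega)-E_\Delta(\omega)\le\omega\ln(e\Delta).\tag{6}$$

*Proof.* The probability equals the coefficient of $x^{2\omega n}$ in $g_\Delta(x)^{2n/\Delta}$, divided by $\binom{2n}{2\omega n}$. That coefficient is at most $g_\Delta(x)^{2n/\Delta}x^{-2\omega n}$ for every $x>0$. The first two claims are trivial for $\omega=0$. Otherwise they follow from the standard estimates [15]
$$\binom N{\omega N}\ge\frac{e^{Nh(\omega)}}{N+1},\qquad \frac1{\sqrt8}\le\binom N{\omega N}e^{-Nh(\omega)}\sqrt{N\omega(1-\omega)}\le\frac1{\sqrt\pi}.$$

For (4), take $x=(1-y)/(1+y)$ in (3). For (5), take $x^2=\omega/((\Delta-1)(1-\omega))$. This bounds $h-E_\Delta-\omega\ln(\Delta-1)$ by $\frac13\ln(1-\frac34\omega^2-\frac14\omega^3)$ when $\Delta=3$, and by $\frac12\ln(1-\frac89\omega^2)$ when $\Delta=4$. For (6), take $x^2=\omega/\Delta$ and use $g_\Delta(x)\le\cosh(\Delta x)\le e^{\Delta^2x^2/2}$. ∎

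For random bits $Z,T$, define
$$\Psi(Z,T)=\tfrac12[H(Z|T)+H(T|Z)].$$
The following inequality is the core of the argument. It is proved in Section IV-C.

**Lemma 7.** *Let $\Delta\in\{3,4\}$ and $s\ge0$. Let $Z$ be a bit with $\frac2\Delta+s\ge\frac12+\frac{H(Z)}{2\ln2}$. For every bit $T$ with $\omega=\Pr(Z\ne T)<1$,*
$$\Psi(Z,T)\le E_\Delta(\omega)+s\ln\frac2{1+a^3}.\tag{7}$$
*If $Z\sim\mathrm{Ber}(q)$ with $0<q<1/2$, and $\beta=2\sqrt{q(1-q)}$, then also*
$$(\Delta-1)\,\beta\,e^{-3s}\le e^{-0.004}.\tag{8}$$

**The scheme.** Let $q_n=q+n^{-1/2}\ln n$, with $n$ large enough that $q_n<1/2$. Let $s\ge0$ be the smallest number such that $sn$ is an integer and $\frac2\Delta+s\ge\frac12(1+H_b(q_n))$. Draw $A$ and $B$ independently, each consisting of

- the $2n/\Delta$ cycle queries;
- $sn$ random queries of size three;
- $\lceil9\sqrt n\ln n\rceil$ random queries of size one.

The number of queries is as claimed. Among the label pairs consistent with the answers, the decoder chooses one with the fewest disagreements. It can fail only if some nonzero pair $(u,v)\in\ker A\times\ker B$ is *bad*, meaning $|\mathbf Z+u+v|\le|\mathbf Z|$. Put $L=\lceil\ln\ln n\rceil$.

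**Pairs with $|u|+|v|>\sqrt n$.** With probability $1-o(1)$ we have $|\mathbf Z|\le q_nn$. Fix such a value $z$. Let $(Z,U,V)$ be random bits distributed as the joint type of $(z,u,v)$, and set
$$T=Z+U,\qquad Z'=T+V.$$
For a bad pair, $H(Z')\le H(Z)\le h(q_n)$. Consequently,
$$\begin{aligned}H(U,V|Z)&\le H(T|Z)+H(Z'|T)\\&=\Psi(Z,T)+\Psi(Z',T)+\tfrac12[H(Z')-H(Z)]\\&\le\Psi(Z,T)+\Psi(Z',T).\end{aligned}\tag{9}$$
There are at most $e^{nH(U,V|Z)}$ pairs of this type.

The all-one vector fails every query of size one, so we may exclude it. By Lemma 6 and (7), the vector $u$ passes the cycle and size-three queries of $A$ with probability at most $(2n+1)e^{-n\Psi(Z,T)}$. The same holds for $v$ and $B$, with $\Psi(Z',T)$. The size-one queries contribute a further factor of at most $n^{-9}$.

There are at most $(n+1)^6$ joint types given $z$. By (9), the expected number of bad pairs in this range is at most
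$$(n+1)^6(2n+1)^2n^{-9}=o(1).$$

**Pairs with $L<|u|+|v|\le\sqrt n$.** Let $N_i$ be the expected number of vectors of weight $i$ in $\ker A$. We have $s\le1$ and $(1+a^3)/2\le e^{-3\omega+6\omega^2}$. Lemma 6 therefore gives
$$N_i\le3e^6\bigl[(\Delta-1)e^{-3s}\bigr]^i\qquad(0\le i\le\sqrt n).\tag{10}$$

For fixed $u,v$, the Chernoff bound gives $\Pr(|\mathbf Z+u+v|\le|\mathbf Z|)\le\beta^{|u+v|}$. Let $u,v$ be independent uniform vectors of weights $i,j$. Let $I$ be the size of their common support, and put $b=\beta^{-2}-1$. Then
$$\mathbb E\,\beta^{|u+v|}=\beta^{i+j}\,\mathbb E(1+b)^I\le\beta^{i+j}\sum_r\binom ir\Bigl(\frac{bj}n\Bigr)^r\le\beta^{i+j}e^{bij/n}.$$
The two matrices are independent, and their laws are invariant under column permutations. Since $ij\le n$, the expected number of bad pairs of weights $i,j$ is at most $N_iN_j\beta^{i+j}e^b$. By (8) and (10), the total over this range is
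$$O\Bigl(\sum_{w>L}(w+1)e^{-0.004w}\Bigr)=o(1).$$

**Pairs with $|u|+|v|\le L$.** By (10), the two kernels contain $O(3^L)=O(\ln^2n)$ nonzero vectors of weight at most $L$ in expectation. By Markov's inequality, some choice of $A,B$ has $O(\ln^2n)$ such vectors and has probability $o(1)$ of a bad pair in the two preceding ranges. For each such vector, add a size-one query on an item of its support. This removes all remaining pairs and creates no new ones. ∎

### C. Proof of Lemma 7

Write $J(Z)=\ln2-H(Z)$.

**Lemma 8.** *Let $(\alpha,\delta)$ be $(1,0)$ or $(\frac54,0.049)$. For all $q\in[0,1]$,*
$$\ln2-h(q)\le\frac{1-2\sqrt{q(1-q)}}\alpha+\delta.\tag{11}$$
*Let $0\le\kappa<1$ and $0\le\ell\le\tau:=\frac{1-\kappa^{2\alpha}}{1+\kappa^{2\alpha}}$. For all bits $Z,T$ with $\Pr(Z\ne T)=\omega$,*
$$\Psi(Z,T)\le\ln2-\Lambda(a,\kappa)-\tfrac\ell2\,(J(Z)-\delta).\tag{12}$$

*Proof.* Put $|1-2q|=\tanh y$. Then (11) says that
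$$y\tanh y-\ln\cosh y-\alpha^{-1}(1-1/\cosh y)\le\delta.$$
The left side vanishes at $0$ and has derivative $(y-\alpha^{-1}\sinh y)/\cosh^2y$. For $\alpha=1$ it is decreasing. For $\alpha=5/4$ its maximum lies in $(1.18,1.19)$. Its value at $1.18$ is below $0.0486$, and its derivative on that interval is below $0.001$. This proves (11).

We now follow Gross's argument [13]. On $\{0,1\}$ with the uniform measure, write $\operatorname{Ent}G=\mathbb E[G\ln G]-\mathbb EG\ln\mathbb EG$. By homogeneity, (11) states that
$$\operatorname{Ent}(G^2)\le\tfrac2\alpha\operatorname{Var}G+\delta\,\mathbb EG^2\qquad(G\ge0).$$
By continuity we may assume $\kappa>0$. Let $p=1+\kappa^{2\alpha}$, so that $\frac1p-\frac12=\frac\tau2$. For a nonzero $f\ge0$, set
$$F_t=\mathbb Ef+e^{-t}(f-\mathbb Ef),\qquad r=r(t)=1+(p-1)e^{2\alpha t}.$$
Cauchy–Schwarz, applied to $\int x^{r/2-1}dx$ between the two values of $F_t$, gives
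$$\operatorname{Cov}(F_t^{r-1},F_t)\ge\frac{4(r-1)}{r^2}\operatorname{Var}(F_t^{r/2}).$$
Since $r'=2\alpha(r-1)$, it follows that
$$\frac d{dt}\ln\|F_t\|_r=\frac{r'r^{-2}\operatorname{Ent}(F_t^r)-\operatorname{Cov}(F_t^{r-1},F_t)}{\mathbb EF_t^r}\le\frac{\delta r'}{r^2}.$$
Integrating up to $e^{-t}=\kappa$, where $r=2$, gives $\|F_t\|_2\le e^{\delta\tau/2}\|f\|_p$.

Let $P$ be the law of $(Z,T)$, and let $\mu(i,j)=\frac14(1+\kappa(-1)^{i+j})$. Take $f=(2P_Z)^{1/p}$ and $g=(2P_T)^{1/2}$, so that $\|f\|_p=\|g\|_2=1$. Then $\mathbb E_\mu[f(Z)g(T)]\le e^{\delta\tau/2}$. By Jensen's inequality,
$$D(P\|\mu)\ge\mathbb E_P\ln(fg)-\ln\mathbb E_\mu(fg)\ge\frac{J(Z)}p+\frac{J(T)}2-\frac{\delta\tau}2.$$
On the other hand,
$$D(P\|\mu)=\ln2-\Lambda(a,\kappa)-\Psi(Z,T)+\tfrac12[J(Z)+J(T)].$$
This proves (12) for $\ell=\tau$. Smaller $\ell$ follow at once if $J(Z)\ge\delta$. If $J(Z)<\delta$, use $\Psi\le\ln2-\Lambda(a,\kappa)$, which the case $(\alpha,\delta)=(1,0)$ provides. ∎

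We turn to Lemma 7. Inequality (7) is trivial for $\omega=0$. Set
$$\ell=1-\log_2(1+a^3).$$
The hypothesis says that $s\ln2\ge(1-\frac2\Delta)\ln2-\frac12J(Z)$. For $0<\omega\le1/2$, it therefore suffices to choose $(\alpha,\delta)$ and $\kappa$ with $\tau\ge\ell$ and
$$\ln2-\Lambda(a,\kappa)+\tfrac12\delta\ell\le E_\Delta(\omega)+\bigl(1-\tfrac2\Delta\bigr)\ell\ln2.\tag{13}$$
This condition no longer involves the law of $Z$.

**Case 1: $0<\omega\le0.15$.** Take $(\alpha,\delta)=(\frac54,0.049)$, and let $\rho=\ell/\omega$. The derivative $d\ell/d\omega=6a^2/((1+a^3)\ln2)$ decreases with $\omega$, and hence so does $\rho$. Direct evaluation gives
$$\rho\le3/\ln2<4.33,\qquad\rho(0.1)>4.03,\qquad\rho(0.15)>3.83,\qquad\ell<0.575.$$
Put
$$\xi=0.4\rho,\qquad x=\frac{\xi\omega}{1-\omega}\in(0,1),\qquad\kappa=\frac{1-x}{1+x}.$$
Since $\ell^2<1/3$ and $0.4\ell^2=0.4\rho\ell\omega\le\omega$, the power series of $\operatorname{artanh}$ gives
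$$\frac{\operatorname{artanh}\ell}\ell\le1+\frac{\ell^2}3+0.3\,\ell^4\le\frac1{1-0.4\ell^2}\le\frac1{1-\omega}.$$
Hence $\tau=\tanh(\frac52\operatorname{artanh}x)\ge\tanh\frac\ell{1-\omega}\ge\ell$. Also,
$$\ln2-\Lambda(a,\kappa)=h(\omega)+\ln(1+(\xi-1)\omega)-\omega\ln\xi\le h(\omega)+\omega(\xi-1-\ln\xi).$$
By (5), inequality (13) now follows from $\Gamma_\Delta(\rho)\le\omega/4$, where
$$\Gamma_\Delta(\rho)=0.4\rho-1-\ln(0.4\rho)+0.0245\rho+\ln(\Delta-1)-\bigl(1-\tfrac2\Delta\bigr)\rho\ln2.$$
On $[3.83,4.33]$ we have $\Gamma_4-\Gamma_3=\ln\frac32-\frac\rho6\ln2<0$, and $\Gamma_3'<0.1935-1/\rho<0$. Finally,
$$\Gamma_3(4.03)<-0.004,\qquad\Gamma_3(3.83)<0.008.$$
The first value settles $\omega\le0.1$, and the second settles $0.1\le\omega\le0.15$.

The same calculation proves (8). Take $\rho=3/\ln2$ and $\xi=0.4\rho$. By (11),
$$\ln\beta\le\xi\beta-1-\ln\xi\le\xi-1-\ln\xi-\tfrac\rho2(J(Z)-\delta).$$
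The hypothesis gives $3s\ge(1-\frac2\Delta)\rho\ln2-\frac\rho2J(Z)$. Thus the logarithm of the left side of (8) is at most $\Gamma_\Delta(\rho)<-0.004$.

**Case 2: $0.15\le\omega\le1/2$, that is, $0\le a\le0.7$.** Take $(\alpha,\delta)=(1,0)$ and $\kappa=0.849\,a^{3/2}$. Since $\frac12\le0.849^2\le\frac1{2\ln2}$,
$$1-\tau=\frac{2\kappa^2}{1+\kappa^2}\le\frac{a^3}{(1+a^3/2)\ln2}\le\log_2(1+a^3),$$
so $\tau\ge\ell$. With $\phi_\Delta(a)=\frac2\Delta\ln2-E_\Delta(\omega)$, inequality (13) becomes
$$\phi_\Delta(a)+\bigl(1-\tfrac2\Delta\bigr)\ln(1+a^3)\le\Lambda(a,\kappa).\tag{14}$$
We compare each term with $a^{5/2}$.

*(i) $\Lambda(a,\kappa)\ge0.579\,a^{5/2}$.* We have
$$\Lambda(a,\kappa)=\sum_{j\ge1}\kappa^{2j-1}\Bigl(\frac a{2j-1}-\frac\kappa{2j}\Bigr),$$
and every term is nonnegative. With $b=\sqrt a$, the first two terms are at least
$$a^{5/2}\,(0.849-0.361b+0.203b^6-0.130b^7).$$
The polynomial has derivative at most $-0.361+0.308<0$ on $[0,1]$, and it exceeds $0.579$ at $b=\sqrt{0.7}$.

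*(ii) $\ln(1+a^3)\le0.72\,a^{5/2}$.* The derivative of $a^{-5/2}\ln(1+a^3)$ has the sign of $\frac{3a^3}{1+a^3}-\frac52\ln(1+a^3)$. This is nonnegative, because $\ln(1+x)\le x/\sqrt{1+x}$ and $\sqrt{1.343}<1.2$. The ratio is below $0.72$ at $a=0.7$.

*(iii) $\phi_3(a)\le0.335\,a^{5/2}$.* Taking $x^2=\omega/(2-3\omega)$ in (3) gives $\phi_3\le\phi$, where
$$\phi(a)=(1+a)\ln(1+a)+\tfrac{1-a}2\ln(1-a)-\tfrac{1+3a}6\ln(1+3a).$$
Here $\phi(0)=\phi'(0)=0$ and $\phi''(a)=4a/((1-a^2)(1+3a))$. The logarithmic derivative of $\phi''(a)/\sqrt a$ is
$$\frac1{2a}+\frac{2a}{1-a^2}-\frac3{1+3a}.$$
It is positive: for $a\le1/3$ the first term dominates the last, and for $a\ge1/3$ the first two sum to at least $2$. Since $\phi(a)=a^2\int_0^1(1-t)\phi''(at)\,dt$, the ratio $\phi(a)/a^{5/2}$ is increasing. At $a=0.7$ it is below $0.137/0.4099<0.335$.

*(iv) $\phi_4(a)\le0.216\,a^{5/2}$.* The function $\Lambda(\cdot,y)$ is the tangent at $y$ to $x\mapsto\Lambda(x,x)$, whose second derivative is $1/(1-x^2)$. So (4) gives
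$$\phi_4(a)\le\frac{y^4}2+\frac{(a-y)^2}{1-a^2}\qquad(0\le y\le a).$$
For $a\le0.57$, take $y=a$ and use $0.57^{3/2}/2<0.216$. For $0.57\le a\le0.7$, take $y=0.85a$, which gives
$$\frac{\phi_4(a)}{a^{5/2}}\le0.262\cdot0.7^{3/2}+\frac{0.0225}{0.51\sqrt{0.57}}<0.216.$$

Now (14) follows, since $0.335+0.72/3<0.579$ and $0.216+0.72/2<0.579$.

**Case 3: $1/2<\omega<1$.** For $\Delta=3$, take $y=a<0$ in (4). The right side of (7) is then at least
$$(\tfrac23+s)\ln2\ge\tfrac12(\ln2+H(Z))\ge\Psi(Z,T).$$
For $\Delta=4$, apply (7) to $(Z,T+1)$. This leaves $\Psi$ unchanged. It also leaves $E_4$ unchanged, because $g_4(1/x)=x^{-4}g_4(x)$. Finally, $s\ln\frac2{1+|a|^3}\le s\ln\frac2{1+a^3}$. ∎

### D. Proof of Theorem 4

Here $H$ and $I$ are in bits.

**Lower bound.** Suppose label $j$ has bias $\theta$ and receives $m_j$ queries. By Fano's inequality, $m_j\ge nH(W_j|W_{\{j\}^c})-o(n)$, and this conditional entropy is positive. Each of these $m_j$ answers has bias at least $\theta^\Delta$, and hence entropy at most $1-\theta^{2\Delta}/(2\ln2)$. Therefore
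$$nH(W)-o(n)\le m-\frac{m_j\,\theta^{2\Delta}}{2\ln2}.$$
This gives the lower bound for every $\Delta$.

**Choice of rates.** Independent groups of labels can be handled separately. So assume that $W_S$ and $W_{S^c}$ are dependent for every nonempty proper subset $S$. For each ordering of the labels, assign to label $j$ its entropy given the preceding labels. Let $R_j\in(0,1]$ be the average over all orderings. Then
$$\sum_jR_j=H(W),\qquad\sum_{j\in S}R_j>H(W_S|W_{S^c})\tag{15}$$
for every such $S$. Indeed, each ordering satisfies the weak inequality, and an ordering that begins with $S$ satisfies the strict one.

Let $s_0=\frac12\min_jR_j$, and choose $\eta\in(0,\frac12)$ with $h(\eta)=s_0/4$. Let $\Delta$ be large and odd, and fix $\epsilon$ with $9\theta^{2\Delta}<\epsilon\le1$. For label $j$, use the cycle queries and $\lceil(R_j+\epsilon-2/\Delta)n\rceil\ge s_0n$ random queries of size $\Delta$, independently for different $j$.

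**Minimum distance.** For $\omega\le1/2$, concavity of $t\mapsto\ln\frac2{1+e^{-2t}}$ gives
$$\frac{1+a^\Delta}2\le\frac{1+e^{-2\omega\Delta}}2\le e^{-\min\{\omega\Delta,1\}/2}.$$
By Lemma 6 and (6), the expected number of kernel vectors of weight $i\le n/\Delta$ is at most $3(e\Delta e^{-s_0\Delta/2})^i$. For $n/\Delta\le i\le\eta n$, it is at most $e^{n[h(\eta)-s_0/2]}=e^{-ns_0/4}$. For large $\Delta$ and $n$, all $k$ kernels therefore have distance greater than $\eta n$ with probability at least $1/2$.

**Decoding.** Call a labeling *typical* if its type is within $n^{-1/3}$ of the law of $W$. The true labeling is typical with probability $1-o(1)$, and the decoder seeks a typical labeling consistent with the answers. Fix a typical true labeling. Consider typical competitors that differ from it exactly in the kinds $j\in S$, where $S\ne\emptyset$, on fractions $\omega_j>\eta$ of the items.

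Let $(V,V')$ have the joint type of the two labelings, and put $a_j=1-2\omega_j\le1-2\eta$. If some $a_j=-1$, the competitor is inconsistent, because $\Delta$ is odd. Otherwise apply Lemma 6, with $y=a_j$ in (4). Up to a polynomial factor, the expected number of consistent competitors of this type is at most $2^{nF}$, where
$$F=H(V'|V)-\sum_{j\in S}(R_j+\epsilon)\bigl[1-\log_2(1+a_j^\Delta)\bigr].$$

If $S$ is proper, then $H(V'|V)\le H(W_S|W_{S^c})+o(1)$ and $a_j^\Delta\le(1-2\eta)^\Delta$. By (15), $F$ is below a negative constant for large $\Delta$.

If $S$ contains all labels, then, writing $x_+=\max\{x,0\}$,
$$F\le-I(V;V')-k\epsilon+3\sum_j(a_j)_+^\Delta+o(1).$$
Pinsker's inequality, applied to the function $(-1)^{V_j+V'_j}$, gives $(a_j-\theta^2)_+^2\le2I(V;V')+o(1)$. Moreover,
$$(a_j)_+^\Delta\le e\,\theta^{2\Delta}+(\Delta+1)^2(1-2\eta)^{\Delta-2}(a_j-\theta^2)_+^2.$$
The first term suffices when $a_j\le(1+1/\Delta)\theta^2$. Otherwise $a_j\le(\Delta+1)(a_j-\theta^2)$, and the second suffices. Once $6k(\Delta+1)^2(1-2\eta)^{\Delta-2}\le1$, we obtain
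$$F\le-k(\epsilon-9\theta^{2\Delta})+o(1).$$

There are polynomially many joint types, so the expected number of all these competitors is $o(1)$. By Markov's inequality, some realization of the queries has both the distance property and vanishing error probability.

None of the conditions on $\Delta$ depends on $\epsilon$. Letting $\epsilon\downarrow9\theta^{2\Delta}$ gives $R^*(\Delta)\le H(W)+9k\theta^{2\Delta}$ for all large odd $\Delta$. For even $\Delta$, use queries of size $\Delta-1$. ∎

## V. Conclusion

For two fair correlated labels, XOR queries of size $\Delta$ cost exactly $\max\{H(X,Y),4/\Delta\}$ per item. The logarithmic query size in [1] is the price of decoding one label before the other. For general strictly positive laws, the one-stage gap is governed by the largest marginal bias.

Two questions remain open. The first is whether the optimum at $\Delta=3,4$ can be reached with polynomial-time decoding, for example through spatial coupling. The second is to find the smallest query size that attains the joint entropy of three or more fair labels.

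## References

[1] J. C.-J. Pang, H. Mahdavifar, and S. S. Pradhan, "Coding for crowdsourced classification with XOR queries," arXiv:1906.10637, 2019.

[2] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[3] R. G. Gallager, *Low-Density Parity-Check Codes*. MIT Press, 1963.

[4] I. Sason and R. Urbanke, "Parity-check density versus performance of binary linear block codes over memoryless symmetric channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[5] L. Decreusefond and G. Zémor, "On the error-correcting capabilities of cycle codes of graphs," *Combin. Probab. Comput.*, vol. 6, 1997.

[6] S. B. Balaji, G. R. Kini, and P. V. Kumar, "A tight rate bound and matching construction for locally recoverable codes with sequential recovery from any number of multiple erasures," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

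[7] A. Mazumdar and S. Pal, "Semisupervised clustering by queries and locally encodable source coding," arXiv:1904.00507, 2019.

[8] J. Muramatsu, T. Uyematsu, and T. Wadayama, "Low-density parity-check matrices for coding of correlated sources," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[9] T. Murayama, "Statistical mechanics of linear compression codes in network communication," arXiv:cond-mat/0106209, 2001.

[10] C.-H. Hsu and A. Anastasopoulos, "Capacity-achieving codes with bounded graphical complexity on noisy channels," arXiv:cs/0509062, 2005.

[11] M. J. Wainwright and E. Martinian, "Low-density graph codes that are optimal for source/channel coding and binning," arXiv:0704.1818, 2007.

[12] K. Kasai, "MacKay–Neal codes achieve capacity under MAP decoding," arXiv:2610.10277, 2026.

[13] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.

[14] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

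[15] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
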